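# THE BIAS OF BURG ESTIMATORS WITHOUT NORMALITY: A NECESSARY AND SUFFICIENT CONDITION AND SHARP LOWER BOUNDS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider stationary autoregressions of fixed order with IID innovations. The Gaussian formulas for the order $1/n$ bias of the Burg estimator hold for all orders and parameters if and only if the innovations are in the domain of attraction of the normal law and, in the known mean case, are centred. For AR(1) with known mean and symmetric, regularly varying innovations of index $\alpha<2$, the bias coefficient is found explicitly. It differs from that of least squares when the parameter is nonzero and the innovations have a bounded density and a finite mean. If the mean is estimated or the innovations are symmetric, the worst bias under a moment of order $\delta\in(0,2)$ is of order $(\log n)/n$. Under a logarithmic moment alone, the bias can vanish arbitrarily slowly.

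## 1. INTRODUCTION AND SUMMARY

Zhang and McLeod (2006) proved by symbolic computation that, in a Gaussian autoregression, the Burg and least squares estimators share their bias to order $1/n$. This explained simulations of Tjøstheim and Paulsen (1983). Their preprint treats orders one and two, and the published version adds order three. In AR(1) the common bias is $-2\rho/n$ when the mean is known and $-(1+3\rho)/n$ when it is estimated. The equality of the two biases also appears in a working paper of Hainz (1994).

The Burg estimator is bounded, so it has an expectation whatever the innovation law. One can therefore ask exactly which laws give these formulas, and how large the bias can be for the others. Theorem 3 answers the first question by a necessary and sufficient condition, slightly weaker than finite variance. Theorem 4 shows, in AR(1) with symmetric heavy tails, that both the formulas and the agreement with least squares fail. Theorem 5 determines the worst rate under a moment of order below two, with the exact constant when the series is AR(1). It includes examples in which least squares has bias $O(1/n)$ and the Burg estimator does not.

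It is known that the least squares formulas do not require normality (Bhansali, 1981; Shaman and Stine, 1988; Pope, 1990; Bao and Ullah, 2007). To our knowledge, the existing derivations for either estimator assume moments of order higher than two, and no necessary condition has been given. For infinite variance, Davis and Resnick (1986) obtained limit distributions of sample autocorrelations, but these do not determine the bias.

In Section 2 we replace the usual expansion in moments by an expansion in the responses of the estimator to one and two innovations. Two of the tools are classical: permutation moments of serial products (Wald and Wolfowitz, 1943; Dufour and Roy, 1985) and Laplace transforms for expectations of ratios (for example, Fuchs, Joffe and Teugels, 2001). Section 3 applies the expansion to the Burg estimator.

## 2. ASYMPTOTIC EXPECTATIONS OF BOUNDED ESTIMATORS

Throughout, the $a_t$ are IID and nondegenerate with $E\log(1+a_0^2)<\infty$. The parameter $\phi=(\phi_1,\dots,\phi_p)$ is fixed and admissible, that is, $\phi(z)=1-\sum\phi_jz^j$ has no zero in $|z|\le1$. The stationary solution of $\phi(B)(z_t-\mu)=a_t$ is $z_t=\mu+\sum\psi_ja_{t-j}$, where $\psi_j=0$ for $j<0$. Fix $r<1$ exceeding the moduli of the reciprocal roots of $\phi(z)$. Positive constants $c,C$ do not depend on $n$.

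Put $x_t=z_t-\mu$ and $\iota=0$ in the known mean case, and $x_t=z_t-\bar z_n$ and $\iota=1$ in the unknown mean case. We keep these names when $\mu$ is only a location parameter. Let
$$Q_n=\sum_{t=1}^na_t^2,\qquad W_n=\frac{a_0^2}{1+Q_n},\qquad L_n=E\log(1+W_n),\qquad \omega(\tau)=Ee^{-\tau a_0^2}.$$
The law of $a_0$ is in the domain of attraction of the normal law (DAN) if $E(a_0^2;|a_0|\le x)$ varies slowly at infinity. Let $Y_n=Q_n^{-1/2}\sum_1^na_t$, with $0/0=0$. We use three published facts.

* **F1** (Giné, Götze and Mason, 1997). If $Y_n$ is bounded in probability, then $\sup_nEe^{cY_n^2}<\infty$ for some $c>0$. If $a_0$ is in DAN and has mean zero, then $Y_n\Rightarrow N(0,1)$.
* **F2** (O'Brien, 1980). $\max_{1\le t\le n}a_t^2/Q_n\to0$ in probability if and only if $a_0$ is in DAN.
* **F3** (Bingham, Goldie and Teugels, 1987, §§1.7, 8.1). The function $1-\omega$ varies regularly at zero, with index $\beta=1$ if $a_0$ is in DAN, and with index $\beta=\alpha/2$ if $P(|a_0|>x)$ varies regularly with index $-\alpha\in(-2,0)$. By the monotone density theorem, $\tau|\omega'|\sim\beta(1-\omega)$ as $\tau\to0$. For $\beta<1$, also $|\omega^{(k+1)}|\sim(1-\beta)_k\tau^{-k}|\omega'|$, where $(x)_k=x(x+1)\cdots(x+k-1)$.

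**Condition A.** Either the mean is unknown, or $Y_n$ is bounded in probability.

**Condition B.** $a_0$ is in DAN and, if the mean is known, $Ea_0=0$.

Condition A holds under Condition B and for every symmetric law.

Let $S=S[x]$ be the vector of lagged products
$$S_{m,k,i}=\sum_{t=i}^nx_{t-m}x_{t-k},\qquad 0\le m,k<i\le p+1.$$
Apart from divisors, these are the statistics used by Zhang and McLeod. With $\gamma(h)=\sum_j\psi_j\psi_{j+h}$, define vectors having the following $(m,k,i)$ coordinates:
$$\Gamma=\gamma(m-k),\qquad \Gamma_h=\gamma(m-k+h)+\gamma(m-k-h)\quad(h\ge1),$$
$$A_j=\sum_{t\ge i}\psi_{t-m-j}\psi_{t-k-j}\quad(j\in\mathbb Z),\qquad A'_j=\sum_{t\le j}\psi_{t-m}\psi_{t-k}\quad(j\ge0).$$
Two interior innovations $h$ apart, with sum of squares one and product $v$, produce $\Gamma+v\Gamma_h$. A unit innovation at time $j$, or at time $n-j$, produces $A_j$ or $A_j'$ in a long sample. Let $\mathcal A$ be the indexed family of all $A_j$ and $A_j'$. Let $K$ be the closure of the set of positive multiples of $\Gamma+v\Gamma_h$ $(|v|\le\frac12)$ and $\Gamma+wA$ $(w\ge0,\ A\in\mathcal A)$.

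Consider a real statistic $T=g(S)$, bounded uniformly in $n$, where $g$ is a fixed function with $g(bS)=g(S)$ for $b>0$. Call $T$ *regular* if $g$ is $C^\infty$ near every nonzero point of $K$. Put
$$f(X)=g(\Gamma+X)-g(\Gamma),\qquad \Phi(w)=\sum_{A\in\mathcal A}f(wA).$$
For $A=A_j$ with $j\ge1$, and for $A=A'_j$, we have $|A-\Gamma|\le Cr^j$. Hence, for regular $T$,
$$f(wA)=f\big(w(A-\Gamma)/(1+w)\big)=O(r^j\min(1,w)).\tag{1}$$
For $j\le0$ we have $|A_j|\le Cr^{|j|}$, so $f(wA_j)=O(\min(1,wr^{|j|}))$. Summing, and using $f'(0)\Gamma=0$, gives
$$|\Phi(w)|\le C\log(1+w),\qquad \Phi(w)=w\sum_{A}f'(0)A+O(w^2)\quad(w\to0).\tag{2}$$

Finally, let $J=\lceil\log^2n\rceil$ and $N=n-2J$. As $n$ varies, $N$ takes every large integer value. Put $\bar a=\iota N^{-1}\sum_1^Na_t$ and $V=\sum_1^N(a_t-\bar a)^2$. For $0\le t\le N$ set $u_t=(a_t-\bar a)/\sqrt V$ if $V\ge1+\bar a^2$, and $u_t=0$ otherwise. Sums over $s\ne t$ range over $1,\dots,N$.

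**Theorem 1.** *Let $T$ be regular and let Condition A hold. Then*
$$ET-g(\Gamma)=\frac1N\sum_{h\ge1}E\sum_{s\ne t}f(u_su_t\Gamma_h)+E\Phi(u_0^2)+o(L_n).\tag{3}$$
*The first term is $O(1/n)$. The remainder is $o(1/n)$ if $\phi=0$, or if $E|a_0|^\delta<\infty$ for some $\delta>0$.*

**Theorem 2.** *Let $T=g(S)$ be bounded and scale invariant as above, with $g$ assumed $C^\infty$ only near $\Gamma$. Under Condition B,*
$$n\{ET-g(\Gamma)\}\to\frac12\sum_{h\ge1}f''(0)(\Gamma_h,\Gamma_h)+\sum_{A\in\mathcal A}f'(0)A-\iota\sum_{h\ge1}f'(0)\Gamma_h.\tag{4}$$

The limit (4) does not involve the innovation law, so it is the Gaussian bias coefficient. Theorem 2 covers, for example, the Yule–Walker estimator as well as the Burg estimator. The proofs need three lemmas.

**Lemma 1.**

*(a) $L_n$ is nonincreasing, $L_n\ge c/n$, and $L_N/L_n\to1$.*

*(b) If $E|a_0|^\delta<\infty$ with $0<\delta<2$, then $nL_n\le e^{-1}(2/\delta-1)\log n+O(1)$.*

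*(c) In either case of F3, for each $b>0$,*
$$nE\log(1+bW_n)\to b^\beta/\beta,\qquad nE\{W_n/(1+bW_n)\}\to b^{\beta-1}.$$

*Proof.* Frullani's integral gives
$$E\log(1+bW_n)=\int_0^\infty e^{-\tau}\omega(\tau)^n\{1-\omega(b\tau)\}\frac{d\tau}\tau.\tag{5}$$

(a) Monotonicity is clear. By exchangeability,
$$L_n\ge E\frac{W_n}{1+W_n}=\frac1{n+1}E\frac{Q_{n+1}}{1+Q_{n+1}}\ge \frac cn.$$
Splitting (5) according to whether $1-\omega\le N^{-1/2}$ gives $L_N-L_n\le2JN^{-1/2}L_N+Ce^{-\sqrt N}$.

(b) We have $c\min(\tau,1)\le1-\omega(\tau)\le C\tau^{\delta/2}$. So the ranges $\tau\le n^{-2/\delta}$ and $\tau\ge1/n$ contribute $O(1)$ to $nL_n$. Between them use $n\omega^n(1-\omega)\le e^{-1}$.

(c) The range $\tau\ge\tau_0>0$ contributes an exponentially small amount to (5). Near zero, $\{1-\omega(b\tau)\}/\tau\sim(b^\beta/\beta)|\omega'(\tau)|$, and $n\int_0^{\tau_0}\omega^n|\omega'|\,d\tau\to1$. This proves the first limit. The functions of $b$ involved are concave, so their derivatives converge too. ∎

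Fix two disjoint compact intervals of positive probability. Let $\Omega$ be the event that each contains at least $cN$ of $a_1,\dots,a_N$, with $c$ small, and that $|\sum_1^Nu_t|\le\log N$. Under Condition A, F1 and the binomial tail bound give $P(\Omega^c)=O(n^{-k})$ for every $k$.

One of the intervals is at distance at least $c(1+|\bar a|)$ from $\bar a$. So on $\Omega$, for large $n$, we have $V\ge cN(1+\bar a^2)$ and $V\le1+Q_N\le CV$. Hence on $\Omega$, for $0\le t\le N$,
$$u_t^2\le C\Big(\frac{a_t^2}{1+Q_N}+\frac1n\Big),\qquad \frac{a_t^2}{1+Q_N}\le2u_t^2+\frac Cn.\tag{6}$$
Write $E_*$ for expectation given $a_1,\dots,a_N$, and put
$$\nu=E_*(u_0;|u_0|\le1),\qquad\lambda=E_*\min(1,u_0^2),\qquad\ell=E_*\log(1+u_0^2).$$
Since $u_0^2\le2a_0^2+2$, the variable $\ell$ is bounded.

**Lemma 2.** *Under Condition A, $E(\nu^2+\lambda^2)=O(n^{-2})$ and $E\ell=L_N+O(1/n)$. On $\Omega$, $\ell\le C\varepsilon_n$, where $\varepsilon_n=E\log(1+a_0^2/n)\to0$.*

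*Proof.* The event $\Omega^c$ is negligible. Let $Q^\circ$ be the sum of the $N$ smallest of $a_1^2,\dots,a_{N+2}^2$. The $N+2$ variables $\xi_t=\min\{1,a_t^2/(1+Q^\circ)\}$ are exchangeable and have sum at most 3. Since $Q_N\ge Q^\circ$,
$$E\{E_*\min(1,W_N)\}^2\le E\xi_{N+1}\xi_{N+2}\le9/N^2 .$$
With (6), this gives $E\lambda^2=O(n^{-2})$. Also by (6),
$$|\log(1+u_0^2)-\log(1+W_N)|\le C\{\min(1,W_N)+1/n\},$$
which gives the estimate of $E\ell$. The bound on $\ell$ follows from $u_0^2\le C(1+a_0^2)/n$ on $\Omega$ and $\varepsilon_n\ge c/n$.

For $\nu$, standardize the enlarged sample $a_1,\dots,a_{N+2}$ to have sum of squares one, after centring if $\iota=1$. Use zeros if this is impossible. By exchangeability and F1, the product of the last two standardized values has mean $O(n^{-2})$. On $\Omega$ let $u=(a_{N+1}-\bar a)/\sqrt V$, $u'=(a_{N+2}-\bar a)/\sqrt V$ and $d=\iota(u+u')/(N+2)$. That product is
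$$\frac{(u-d)(u'-d)}{1+u^2+u'^2-(N+2)d^2}=\frac{uu'}{1+u^2+u'^2}+O\big(n^{-1}\min(1,u^2+u'^2)\big).$$
The error has mean $O(n^{-2})$, and hence so does the first term on the right. But
$$E_*\frac{uu'}{1+u^2+u'^2}=\int_0^\infty e^{-\tau}\big(E_*ue^{-\tau u^2}\big)^2d\tau,$$
and $|E_*ue^{-\tau u^2}-\nu|\le2\lambda$ for $1\le\tau\le2$. Thus $E\nu^2=O(n^{-2})$. ∎

**Lemma 3.** *Let $u_1,\dots,u_N$ be a uniformly random ordering of fixed numbers with $\sum u_t^2=1$ and $|\sum u_t|\le\log N$. Put $X=\sum_{s<t}u_su_t\Gamma_{t-s}$. For each $C^2$ function $F$ with $F(0)=0$, uniformly in these numbers,*
$$EF(X)=\frac1N\sum_{h\ge1}\sum_{s\ne t}F(u_su_t\Gamma_h)+o(1/N).$$
*In particular, $E|X|^2=O(1/N)$.*

*Proof.* For positive integers $k_l$, the sum of $u_{t_1}^{k_1}\cdots u_{t_v}^{k_v}$ over distinct indices is a fixed polynomial of degree at most $v$ in the power sums of the $u_t$. So each such product has mean $O(N^{-v}\log^vN)$.

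Let $F$ be a monomial of degree $q\ge1$. Expand $F(X)$ over $q$-tuples of pairs $s<t$, regarded as the edges of a graph. Suppose that the graph has $v$ vertices and $k$ components. Summing along a spanning forest shows that its placements in $\{1,\dots,N\}$ have total weight $\sum\prod|\Gamma_{t-s}|=O(N^k)$. Unless all edges coincide, $v-k\ge2$, and the contribution is $O(N^{-2}\log^{2q}N)$. Coincident edges contribute
$$\sum_{h<N}\frac{N-h}{N(N-1)}\sum_{s\ne t}F(u_su_t\Gamma_h).$$
Since $|\Gamma_h|\le Cr^h$, the lemma follows for polynomials. For $F(X)=|X|^2$ both sides are $O(1/N)$.

All arguments of $F$ lie in a fixed ball. Polynomial approximation in $C^2$ gives a polynomial that differs from $F(X)$ by at most $\epsilon|X|^2$ on that ball. The resulting error on each side is at most $C\epsilon/N$. ∎

*Proof of Theorem 1.* Suppose $|T|\le M$. Take a smooth, scale invariant cutoff $0\le\chi\le1$, equal to one on $K\setminus\{0\}$ and supported where $g$ is smooth. The functions $\chi g\pm M(1-\chi)$ bound $T$ above and below and give the same main terms in (3). We may therefore assume that $g$ is smooth away from the origin, so that $|g^{(k)}(S)|\le C|S|^{-k}$. Since $|S[x]|\ge S_{0,0,1}=\|x\|^2$, the function $G(x)=g(S[x])$ satisfies
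$$\|G^{(k)}(x)\|\le C\|x\|^{-k},\qquad k\le4,\tag{7}$$
uniformly in $n$.

*Step 1: interior and edges.* Let $I=\{J+1,\dots,n-J\}$ and $\mathcal E=\{s\le n\}\setminus I$. Let the innovations indexed by $I$ play the role of $a_1,\dots,a_N$ above. The event $\Omega^c$ contributes negligibly to both sides of (3), so we work on $\Omega$ and put $u_s=(a_s-\bar a)/\sqrt V$ for every $s\le n$. Under $E_*$ the $u_s$, $s\in\mathcal E$, are IID.

Let $\kappa_s$ be the norm of $(\psi_{t-s})_{1\le t\le n}$. Let $e_s$ be this vector, centred if $\iota=1$. By scale invariance,
$$T=G\Big(y+\sum_{s\in\mathcal E}u_se_s\Big),\qquad y=\sum_{s\in I}u_se_s .$$
Every $x$ in the affine space $\mathcal H=y+\operatorname{span}\{e_s:s\in\mathcal E\}$ satisfies $\phi(B)x_t=u_t-\iota d$ on $I$, for some $d$ not depending on $t$. As $\sum_I(u_t-\iota d)^2\ge1$, we get $\|x\|\ge c$. Thus the derivatives in (7) are bounded on $\mathcal H$.

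The sequence $\sum_Iu_s\psi_{t-s}$ vanishes for $t\le J$ and has $\ell^1$ norm $O(r^J)$ on $t>n-p$. Its sum is zero if $\iota=1$. With $X$ as in Lemma 3, this gives
$$S[y]=\Gamma+X+O(n^{-2}).\tag{8}$$

We also have $|\psi_{t-s}|\le C\kappa_sr^{t-\max(s,1)}$ for $t\ge1$. For $s\ge1$ this holds because $\kappa_s\ge1$. For $s\le0$ it holds because the sequence is determined from its first $p$ values by the homogeneous recursion. Consequently, for $s\in\mathcal E$,
$$\|e_s\|_1\le C\kappa_s,\qquad S[e_s]=A^{(s)}+O(\kappa_s^2/n),\tag{9}$$
where $A^{(s)}=A_s$ for $s\le J$ and $A^{(s)}=A'_{n-s}$ for $s>n-J$. Indices with $\kappa_s=0$ may be dropped.

*Step 2: the edge effects add.* Suppose $|H|,|H'|,|H''|\le1$ on the real line. Taylor's formula on $|u_0|\le1$, and the Lipschitz and uniform bounds elsewhere, give
$$|E_*H(\kappa_su_0)-H(0)|\le C\eta_s,\tag{10}$$
where
$$\eta_s=\kappa_s|\nu|+\kappa_s^2\lambda+E_*\{\min(1,\kappa_s|u_0|);|u_0|>1\}.$$
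There are $2J$ positive indices in $\mathcal E$, and $\kappa_s\le Cr^{|s|}$ for $s\le0$. Hence
$$\eta:=\sum_{s\in\mathcal E}\eta_s\le C(J|\nu|+J\lambda+\ell).\tag{11}$$
If $\phi=0$, then $\kappa_s=0$ for $s\le0$ and the term $\ell$ is absent.

Define $\Delta_sF(x)=E_*F(x+u_0e_s)-F(x)$ on $\mathcal H$. These operators commute with each other and with differentiation. Using (10) twice, with (7), gives $|\Delta_s\Delta_tG|\le C\eta_s\eta_t$. For an enumeration $\prec$ of $\mathcal E$,
$$\prod_s(1+\Delta_s)=1+\sum_s\Delta_s+\sum_{s\prec t}\Delta_s\Delta_t\prod_{l\prec s}(1+\Delta_l).$$
Each $1+\Delta_l$ is an average and does not increase the supremum norm. Passing from finite products to the limit by dominated convergence, we obtain
$$E_*T=G(y)+\sum_{s\in\mathcal E}\Delta_sG(y)+O(\eta^2).\tag{12}$$

*Step 3: one edge innovation.* Put
$$H_s(v)=g(S[y+ve_s/\kappa_s])-g(\Gamma+v^2A^{(s)}/\kappa_s^2).$$
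The two arguments of $g$ are quadratics in $v$ with bounded coefficients. By (8) and (9), their coefficients differ by at most
$$D_s=C\big(|X|+|S[y,e_s]|/\kappa_s+1/n\big),$$
where $S[\cdot,\cdot]$ is the associated symmetric bilinear form.

The $(0,0,1)$ coordinate of the second quadratic is at least $1+v^2$. If $D_s$ is below a small constant, the segment between the two arguments therefore has norm at least $(1+v^2)/2$. Integrating $g'$ along this segment and using $|g^{(k)}(S)|\le C|S|^{-k}$ shows that $H_s,H_s',H_s''$ are $O(D_s)$ uniformly in $v$. For larger $D_s$ the same conclusion follows by bounding the two terms of $H_s$ separately. So (10) gives
$$|\Delta_sG(y)-E_*f(u_0^2A^{(s)})|\le CD_s\eta_s.\tag{13}$$

Now condition on the unordered interior sample, which determines $\Omega$ and every $\eta_s$. Each interior $|u_t|$, and hence each $|y_t|$, has conditional mean $O(n^{-1/2})$. By (9) and Lemma 3, so does $D_s$, uniformly in $s$. By (1), the members of $\mathcal A$ not among the $A^{(s)}$ contribute $O(r^J)$ to $\Phi$.

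*Step 4: conclusion.* The vectors $\Gamma+X$ and $\Gamma+v\Gamma_h$, $|v|\le\frac12$, stay away from zero, because they are produced by innovations with sum of squares one. We may thus modify $f$ near its singularity and apply Lemma 3. With (8), this shows that $EG(y)-g(\Gamma)$ is the first term of (3) plus $o(1/n)$.

By (11)–(13) and Lemmas 1(a) and 2, the other errors total at most
$$CE(\eta^2+n^{-1/2}\eta;\Omega)+O(n^{-2})=O\big(Jn^{-3/2}+(\varepsilon_n+n^{-1/2})L_n\big).$$
This is $o(L_n)$. If $\phi=0$, the term containing $L_n$ is absent. If $E|a_0|^\delta<\infty$, where we may take $\delta<2$, then $\varepsilon_n=O(n^{-\delta/2})$ and Lemma 1(b) makes that term $o(1/n)$.

Lastly, $f(v\Gamma_h)=vf'(0)\Gamma_h+O(v^2r^h)$. The sum $\sum_{s\ne t}u_su_t=(\sum u_t)^2-\sum u_t^2$ has bounded mean, and $\sum_{s\ne t}u_s^2u_t^2\le1$. So the first term of (3) is $O(1/n)$. ∎

*Proof of Theorem 2.* Use the same upper and lower bounds, now with $\chi=1$ near the ray through $\Gamma$. They leave the right side of (4) unchanged, so we may assume that $T$ is regular. Laws in DAN have a finite mean, so (3) holds with remainder $o(1/n)$.

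By F1, $E\sum_{s\ne t}u_su_t\to-\iota$. By F2 and (6), $\max_{1\le t\le N}u_t^2\to0$ in probability. Hence $E\sum_{s\ne t}u_s^2u_t^2\to1$ and $E\sum_{s\ne t}|u_su_t|^3\to0$. Expanding $f(v\Gamma_h)$ to second order, with error $O(|v|^3r^h)$, gives the two sums over $h$ in (4).

Let $\zeta(w)=\log(1+w)-w/(1+w)$. This function is increasing and satisfies $\zeta(2w)\le C\zeta(w)$. By (2),
$$\Phi(w)=\Phi'(0)\frac w{1+w}+O(\zeta(w)).$$
By (6) and Lemma 1(c) with $\beta=1$, we have $nE\zeta(u_0^2)\le CnE\zeta(W_N)+o(1)\to0$.

If $a_0$ is standardized within the sample $a_0,\dots,a_N$, its square is $\{1+O(1/n)\}u_0^2/(1+u_0^2)$ on $\Omega$. By exchangeability, its mean square is asymptotic to $1/n$. Hence $nE\Phi(u_0^2)\to\Phi'(0)$, which is the remaining sum in (4). ∎

## 3. BIAS OF BURG ESTIMATORS WITH HEAVY TAILS

Starting from $P_0=1$, the Burg recursion may be written as
$$U_j^\pm=\sum_{t=j+1}^n\big[\{P_{j-1}(B)\pm B^jP_{j-1}(B^{-1})\}x_t\big]^2,\qquad \hat\phi_{jj}=\frac{U_j^+-U_j^-}{U_j^++U_j^-},$$
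$$P_j(z)=P_{j-1}(z)-\hat\phi_{jj}z^jP_{j-1}(1/z),\qquad P_p(z)=1-\sum_{j=1}^p\hat\phi_jz^j .$$
Set $\hat\phi_{jj}=0$ if its denominator vanishes. Given $P_{j-1}$, the $U_j^\pm$ are linear in the $S_{m,k,j+1}$. Each $\hat\phi_j$ is thus a bounded, scale invariant function of $S$, with value $\phi_j$ at $\Gamma$.

**Lemma 4.** *Each $\hat\phi_j$ is regular.*

*Proof.* A nonzero point of $K$ is a sum of at most two vectors of lagged products of square summable sequences, not both zero, each indexed by a line or a half-line. This property survives the closure in the definition of $K$. Indeed, $\Gamma_h\to0$ as $h\to\infty$, both $A_j$ and $A_j'$ tend to $\Gamma$ as $j\to+\infty$, and the sequences $(\psi_{t-j})_{t\ge1}$ with $j\le0$ lie in one finite dimensional subspace of $\ell^2$.

Run the recursion at such a point, and suppose that the first $j-1$ reflection coefficients lie in $(-1,1)$. Then $P_{j-1}$ has no zero in $|z|\le1$, and $z^jP_{j-1}(1/z)/P_{j-1}(z)$ is a nonconstant Blaschke product. So all $j$ zeros of each of $P_{j-1}(z)\pm z^jP_{j-1}(1/z)$ are on the unit circle. Neither polynomial annihilates a nonzero square summable sequence on a line or half-line. Hence $U_j^\pm>0$ and $|\hat\phi_{jj}|<1$. By induction no denominator vanishes, and the estimator is smooth near the point. ∎

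Let $b(\phi)$ be the limit of $nE(\hat\phi-\phi)$ for centred Gaussian innovations.

**Theorem 3.** *In either the known or the unknown mean case, the following are equivalent.*

*(i) Condition B holds.*

*(ii) $nE(\hat\phi-\phi)\to b(\phi)$ for every $p$ and every admissible $\phi$.*

*(iii) $nE(\hat\phi-\phi)\to b(\phi)$ at $\phi=0$, for $p=1$ and $p=2$.*

*Proof.* Theorem 2 shows that (i) implies (ii), and (ii) contains (iii). Assume (iii). By (4), or by the formulas of Zhang and McLeod, white noise then gives
$$nE\hat\phi_{11}\to-\iota,\qquad nE\hat\phi_{22}\to-1-\iota.\tag{14}$$

We first verify Condition A when the mean is known. In that case $\hat\phi_{11}$ differs from $Q_n^{-1}\sum_2^na_ta_{t-1}$ by at most $(a_1^2+a_n^2)/Q_n$. Exchangeability gives $nE\hat\phi_{11}=EY_n^2+O(1)$. So $EY_n^2$ is bounded.

Now apply Theorem 1 at $\phi=0$. All coordinates of $\Gamma+wA$ with $m\ne k$ vanish, so $\Phi=0$. For $\hat\phi_{11}$ we have $f(v\Gamma_1)=v$. For $\hat\phi_{22}$ we have $f(v\Gamma_1)=-v^2/(1-v^2)$ and $f(v\Gamma_2)=v$. The other terms are zero. With $w_t=u_t^2$, subtraction gives
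$$NE(\hat\phi_{11}-\hat\phi_{22})=E\sum_{s\ne t}\frac{w_sw_t}{1-w_sw_t}+o(1).\tag{15}$$
On $\Omega$ let $Z=\sum w_t^2$. Then $w_sw_t\le\frac14$ for $s\ne t$, and $\sum w_t^4\ge Z^3$ by Jensen's inequality. The sum in (15) is therefore at most
$$1-Z+\tfrac43\Big(Z^2-\sum w_t^4\Big)\le1-Z+\tfrac43Z^2(1-Z)\le1-\tfrac23Z.$$
By (14), the left side of (15) tends to one. Thus $Z\to0$, and hence $\max w_t\to0$, in probability. By (6) and F2, $a_0$ is in DAN.

It follows that $E|a_0|<\infty$ and $Q_n/n^2\to0$ almost surely. If $Ea_0\ne0$, then $|Y_n|\to\infty$, which we have excluded in the known mean case. ∎

Next consider AR(1) with known mean and parameter $\rho$. Let $\hat\rho$ be the Burg estimator and $\tilde\rho=\sum_2^nx_tx_{t-1}/\sum_1^{n-1}x_t^2$ the least squares estimator. Put $\theta=\rho^2$. Let $d_j=\theta^j(1-\theta)$ and $m_j=\theta^j(1+\theta)/2$ be the length and midpoint of $[\theta^{j+1},\theta^j]$.

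**Theorem 4.** *Let $0<|\rho|<1$ and let the mean be known. Suppose that $a_0$ is symmetric and that $P(|a_0|>x)$ varies regularly with index $-\alpha$, $0<\alpha<2$. With $\beta=\alpha/2$, define*
$$b_{\rm LS}=-\alpha\rho\sum_{k\ge0}\frac{(4\theta)^k\{(1-\beta)_k\}^2}{(2k+1)!}\,\frac{1-\theta}{1-\theta^{k+1}},$$
$$b_{\rm B}=b_{\rm LS}+\frac\rho2\sum_{j\ge0}d_j\{m_j^{\beta-1}-(1-m_j)^{\beta-1}\}.$$
*Then $nE(\hat\rho-\rho)\to b_{\rm B}$. If $a_0$ also has a bounded density and a finite mean, then $nE(\tilde\rho-\rho)\to b_{\rm LS}$. Moreover,*
$$-2<b_{\rm LS}/\rho<b_{\rm B}/\rho.\tag{16}$$

For symmetric stable innovations with $\alpha=3/2$ and $\rho=1/2$, these series give $b_{\rm LS}\approx-0.757$ and $b_{\rm B}\approx-0.735$. The Gaussian coefficient is $-1$. For fixed $\rho$ we have $b_{\rm B}/\rho\to+\infty$ as $\alpha\to0$, so sufficiently heavy tails reverse the sign of the Burg bias.

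*Proof.* The Burg estimator is $2S_{0,1,2}/(S_{0,0,2}+S_{1,1,2})$. The statistic $T_n=(S_{0,1,2}-\rho S_{1,1,2})/S_{0,0,1}$ is also regular, and
$$\tilde\rho-\rho=T_{n-1}+a_nx_{n-1}\Big/\sum_{t=1}^{n-1}x_t^2 .$$
For $n\ge4$ the last term is at most $C|a_n|(a_2^2+a_3^2)^{-1/2}$ in absolute value. For a symmetric law with bounded density and finite mean, it is integrable and has mean zero. Thus $E(\tilde\rho-\rho)=ET_{n-1}$.

Substituting $\psi_j=\rho^j$, we find for both $\hat\rho$ and $T_n$ that
$$f(v\Gamma_h)=\frac{(1-\theta)\rho^{h-1}v}{1+2\rho^hv}.\tag{17}$$
After division by $\gamma(0)$, the coordinates $(S_{0,0,2},S_{1,1,2},S_{0,1,2})$ are
$$(\theta^{j+1},\ \theta^j,\ \rho\theta^j)\ \text{ at }A_{1-j},\qquad (1-\theta^{j+1},\ 1-\theta^j,\ \rho(1-\theta^j))\ \text{ at }A_j',$$
for $j\ge0$. At $A_j$ with $j\ge2$ they agree with those of $\Gamma$. Hence $\Phi=0$ for $T_n$, whereas for $\hat\rho$
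$$\Phi(w)=\frac\rho2\sum_{j\ge0}d_j\Big\{\frac w{1+m_jw}-\frac w{1+(1-m_j)w}\Big\}.\tag{18}$$
Regular variation has not yet been used. By Theorem 1, therefore,
$$E(\tilde\rho-\rho)=O(1/n)\ \text{ for every symmetric law with bounded density and finite mean.}\tag{19}$$

On $\Omega$ we have $u_t^2=\{1+O(1/n)\}a_t^2/(1+Q_N)$. Also
$$E\frac{(a_1a_2)^{2k+2}}{(1+Q_N)^{2k+2}}=\frac1{(2k+1)!}\int_0^\infty e^{-\tau}\tau^{2k+1}\{\omega^{(k+1)}\}^2\omega^{N-2}\,d\tau .$$
As in Lemma 1, only small $\tau$ matters. There F3 gives
$$\tau^{2k+1}\{\omega^{(k+1)}\}^2\sim\beta\{(1-\beta)_k\}^2(1-\omega)|\omega'|.$$
Since $N(N-1)\int_0^1(1-x)x^{N-2}dx=1$, we obtain
$$E\sum_{s\ne t}(u_su_t)^{2k+2}\to\frac{\beta\{(1-\beta)_k\}^2}{(2k+1)!}.\tag{20}$$
These limits are known moments of the Poisson–Dirichlet law (see Pitman and Yor, 1997).

By symmetry, only the even part of (17) contributes to (3). That part is
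$$-2(1-\theta)\rho^{2h-1}\sum_{k\ge0}(4\theta^h)^kv^{2k+2}.$$
The left side of (20) is at most $4^{-k}$, so dominated convergence applies. Summing over $h$ shows that $n$ times the first term of (3) tends to $b_{\rm LS}$.

Applying Lemma 1(c) termwise to (18) gives $nE\Phi(u_0^2)\to b_{\rm B}-b_{\rm LS}$. To justify this, note that $1-m_j\ge(1-\theta)/2$, which controls the second series. For the first, convexity gives
$$\sum_{j\ge k}\frac{d_jw}{1+m_jw}\le\int_0^{\theta^k}\frac{w\,db}{1+bw}=\log(1+\theta^kw).$$
By Lemma 1(c) this tail contributes at most $\theta^{k\beta}/\beta$ in the limit, which tends to zero with $k$.

It remains to prove (16). For $k\ge1$ we have $(1-\beta)_k\le(1-\beta)k!$ and $\theta^k(1-\theta)/(1-\theta^{k+1})\le1/(k+1)$. The series for $\arcsin^2 1$ is $\sum_{k\ge0}4^kk!^2/\{(2k+1)!(k+1)\}=\pi^2/4$. Hence
$$-b_{\rm LS}/\rho\le2\beta\{1+(\pi^2/4-1)(1-\beta)^2\}<2.$$

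For the other inequality let $q(x)=x^{\beta-1}$, whose derivative is strictly concave. Consider a midpoint sum for $q$ in which an interval of length $d$ lies immediately to the left of one of length $d'>d$. Let $x$ be the centre of their union. Interchanging them lowers the sum by
$$d'\int_{x-d/2}^{x+d/2}q'-d\int_{x-d'/2}^{x+d'/2}q'>0 .$$
The intervals $[\theta^{j+1},\theta^j]$, $j<k$, increase in length from left to right. Reverse their order by such interchanges, starting with the two longest. The first interchange lowers the sum by some $c>0$ not depending on $k\ge2$. Thus
$$\sum_{j<k}d_jq(m_j)\ge c+\sum_{j<k}d_jq(1+\theta^k-m_j).$$
Letting $k\to\infty$ completes the proof. ∎

The term (18), which least squares lacks, can also change the order of the bias.

**Theorem 5.** *All innovation laws in this statement satisfy Condition A.*

*(a) For every $p$ and admissible $\phi$, $E(\hat\phi-\phi)=O(L_n)$. In particular, the bias is $O((\log n)/n)$ if $E|a_0|^\delta<\infty$ for some $\delta>0$.*

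*For the remaining parts, let $p\ge1$ and $\phi=(\rho,0,\dots,0)$ with $0<|\rho|<1$, and put*
$$\Lambda=\frac1{\log\rho^{-2}}\Big\{\frac{2(-1)^{p-1}\rho^p}{1+\rho^{2p}}-\phi_p\Big\}\ne0 .$$

*(b) $E(\hat\phi_p-\phi_p)=\{\Lambda+o(1)\}L_n+O(1/n)$.*

*(c) If $E|a_0|^\delta<\infty$ with $0<\delta<2$, then*
$$\limsup_{n\to\infty}\frac n{\log n}\,|E(\hat\phi_p-\phi_p)|\le\frac{|\Lambda|}e\Big(\frac2\delta-1\Big).$$
*For each such $\delta$, equality holds for some law with $E|a_0|^\delta<\infty$.*

*(d) For every positive sequence $t_n\to0$ there is a law with $E\log(1+a_0^2)<\infty$ for which $|E(\hat\phi_p-\phi_p)|/t_n\to\infty$.*

*The examples in (c) and (d) may be taken to be centred normal scale mixtures with bounded densities.*

Take $p=1$, known mean and $1\le\delta<2$ in (c). By (19), least squares has bias $O(1/n)$ under the same law for which the Burg bias is of order $(\log n)/n$ along a subsequence.

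*Proof.* Part (a) follows from Theorem 1, (2), and Lemmas 1, 2 and 4.

For (b), let $g$ correspond to $\hat\phi_p=\hat\phi_{pp}$. The vector $A_1$ is produced by the sequence $\rho^{t-1}$, $t\ge1$. For this sequence the forward error $P_{j-1}(B)x_t$ and the backward error $B^jP_{j-1}(B^{-1})x_t$ have a constant ratio $\varrho_j$, with $\varrho_1=\rho$. The recursion gives
$$\hat\phi_{jj}=\frac{2\varrho_j}{1+\varrho_j^2},\qquad \varrho_{j+1}=\rho\,\frac{\varrho_j-\hat\phi_{jj}}{1-\hat\phi_{jj}\varrho_j}=-\rho\varrho_j .$$
Hence $g(A_1)-g(\Gamma)=\Lambda\log(1/\theta)$.

Now $A_{1-j}=\theta^jA_1$ for $j\ge0$. Also $f(wA_1)=O(w)$ for $w\le1$, while regularity at $A_1$ gives $f(wA_1)=\Lambda\log(1/\theta)+O(1/w)$ for $w\ge1$. Counting the $j$ with $w\theta^j\ge1$, and using (1) for the other members of $\mathcal A$, we get
$$\Phi(w)=\Lambda\log(1+w)+O(\min(1,w)).$$
Theorem 1 and Lemmas 1(a) and 2 give (b). Lemma 1(b) then gives the inequality in (c).

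For the examples let $a_0=\sigma\xi$, with $\xi$ standard normal and independent of $\sigma$. Let $P(\sigma=\sigma_k)=1/n_k$ for $k\ge1$, with the remaining mass at $\sigma_0=1$. The $\sigma_k$ will increase. The integers $n_k$ are chosen successively, growing fast enough that $\sum1/n_k<1$ and $n_k\sum_{j>k}1/n_j\to0$.

Here $1-\omega(\tau)=E\{1-(1+2\tau\sigma^2)^{-1/2}\}$. Consider the range
$$k/\sigma_k^2\le\tau\le1/(kn_k\sigma_{k-1}^2).$$
On it, the scales below $\sigma_k$ contribute at most $1/k$ to $n_k(1-\omega)$, the scale $\sigma_k$ contributes $1+o(1)$, and the larger scales contribute $o(1)$. Therefore $n_k\omega^{n_k}(1-\omega)\to e^{-1}$ uniformly there, and (5) gives
$$n_kL_{n_k}\ge\{e^{-1}-o(1)\}\log\frac{\sigma_k^2}{k^2n_k\sigma_{k-1}^2}.\tag{21}$$

For (c), take $\sigma_k^\delta=n_k/k^2$, with $n_k$ so large that $\log(k\sigma_{k-1})=o(\log n_k)$. Then $E|a_0|^\delta<\infty$, and the logarithm in (21) is $\{2/\delta-1+o(1)\}\log n_k$. Equality follows from (b).

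For (d), we may assume $t_n\ge1/n$. Take $\log\sigma_k=2^{-k}n_k$, so that $E\log(1+a_0^2)<\infty$. If $n_k$ grows fast enough, (21) gives $L_{n_k}\ge2^{-k-1}$ for large $k$, and also $t_n\le4^{-k}$ for $n\ge n_k$. For $n_k\le n\le n_{k+1}$, monotonicity then gives $L_n/t_n\ge2^{k-2}$. The conclusion follows from (b). ∎

## 4. CONCLUDING REMARKS

For centred IID innovations, normality in the formulas of Zhang and McLeod can be replaced by finite variance, but not by any moment of lower order. The larger biases come from a big shock before the first observation, which leaves a geometric transient in the data. From the transient $\rho^t$, least squares recovers $\rho$ exactly, whereas the Burg estimator returns $2\rho/(1+\rho^2)$. The quantity $L_n$ measures the influence of such transients.

The results are for fixed $p$ and $\phi$. Theorem 3 characterizes the validity of the Gaussian formulas as a family and does not exclude a coincidence at an individual parameter value. We have evaluated the infinite variance coefficients in explicit form only for AR(1) with known mean and symmetric innovations. For other models satisfying Condition A, expansion (3) remains available.
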